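\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\llr}{\mathrm{LLR}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\SIM}{\mathrm{SIM}}
\newcommand{\view}{\mathrm{View}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Relaxed Intermediaries from Semi-Honest Users:\\ Scalable Pure Differential Privacy without a Trusted Party}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed protocols for pure differential privacy usually assume an ideal shuffler or aggregator. Scalable implementations of a shuffler are only statistically or computationally secure, which forfeits the pure guarantee. Cheu and Yan proposed log-likelihood-ratio (LLR) security, which preserves it, and asked whether honest-majority computation becomes cheaper under this notion. We show that it does, for general circuits. Suppose $n$ semi-honest users hold $b$ bits each and are joined by private channels whose traffic outsiders cannot observe. They can evaluate any randomized circuit of size $s$ and depth $D$, with error $q$ and $\eps$-LLR security against the analyzer and any $(1/2-\gamma)n$ users (for constant $\gamma>0$), using $\tO(s/n+D+b\log(2/\eps q))$ expected bits per user. No trusted setup or hardness assumption is needed. In particular, shuffling one-bit messages with constant error costs $\polylog(n)\cdot\log(1/\eps)$ bits per user for small $\eps\ge2^{-n}$. Against $n/4$ users we show that $\Omega(\min\{n,\log(1/\eps)\})$ bits are necessary. Our main tool is a circuit compiler that tolerates $\tau$ worst-case probes with perfect security and has size $\tO(s+\tau D)$.
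\end{abstract}

\section{Introduction}
In the central model of differential privacy \cite{DMNS06}, users hand their data to a trusted party. The local model removes that party at a high price in accuracy. The shuffle and aggregation models recover much of the accuracy by placing an intermediary between the users and the analyzer. For bounded sums they match the central model even under \emph{pure} differential privacy \cite{CY21,GKM23}.

The intermediary is itself a trusted party, so one would like the users to run it among themselves. Perfectly secure protocols \cite{BGW88} can do this, but each user then contacts a constant fraction of the population. Scalable protocols rely on cryptography or on small randomly elected committees, and both are at odds with pure privacy. A coalition captures an elected committee with positive probability, and when it does it reads the inputs. However rare this event is, the resulting likelihood ratio is infinite.

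Cheu and Yan \cite{CY21} identified a security notion that does suffice. An \emph{$(\eps,q)$-relaxation} of a function may err with probability $q$, but every view must have the same probability as in a simulation, up to a factor $e^{\eps}$. They closed by asking whether this slack can reduce the communication of honest-majority protocols. We study the strongest form of their question:

\begin{quote}
Can the users replace an arbitrary trusted party, keeping pure differential privacy, while each does little more than a $1/n$ share of its work?
\end{quote}

\paragraph{Our Contributions.}
We show that they can, up to an additive term for circuit depth. Our users are semi-honest, and a coalition sees only the channels that touch its members. Every randomized circuit of size $s$ and depth $D$ on $b$-bit inputs has an $(\eps,q)$-relaxation against the analyzer and any $(1/2-\gamma)n$ users, for constant $\gamma>0$, in which each user sends and receives
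\[
\tO\big(s/n+D+b\log(2/\eps q)\big)
\]
bits in expectation (Theorem \ref{thm:main}). So a purely private central mechanism of quasilinear size and polylogarithmic depth can be run with polylogarithmic communication per user and no trusted party. Its pure privacy survives even if the coalition is chosen adaptively (Corollary \ref{coro:dp}). The shuffler and the aggregator are special cases of the theorem (Corollary \ref{coro:shuffle}).

For those two functions on bits, with constant error and coalitions of size $n/4$, the cost must be $\Omega(\min\{n,\log(1/\eps)\})$ (Theorem \ref{thm:lower}). Our protocol is therefore optimal up to $\polylog(n)$ factors for all small $\eps\geq 2^{-n}$. The same theorem shows that hidden traffic is needed: if the coalition can see who talks to whom, the cost is $\Omega(n)$ already for small constant $\eps$.

The construction has three phases. First, we compile any circuit into one of size $\tO(s+\tau D)$ in which any $w\le\tau$ wires can be \emph{perfectly} simulated from $w\cdot\polylog(\tau)$ inputs and outputs (Section \ref{sec:tolerant}). Second, fixed committees evaluate that circuit, which perfectly protects all but $n/4$ of the honest users (Section \ref{sec:ae}). Third, a sparse hidden pattern of masks protects the remaining users in LLR distance (Section \ref{sec:main}). The seating of the committees is public and works against all coalitions at once. We obtain it by the probabilistic method.

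\subsection{Prior Work}
Table \ref{tab} compares ways to implement the shuffler.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
Source & Bits per User & Security\\ \hline
\cite{BGW88,DIK10} & at least linear in $n$ & Perfect\\
\cite{DKMS14} & $\tO(\sqrt n)$ & Statistical\\
\cite{ANOS22} & $\polylog(n)$ & Computational\\
Cor.~\ref{coro:shuffle} & $\polylog(n)\cdot\log(1/\eps)$ & $\eps$-LLR\\
Thm.~\ref{thm:lower} & $\Omega(\log(1/\eps))$ & $\eps$-LLR\\ \hline
\end{tabular}
\caption{Shuffling one bit per user against a constant fraction of users. Our rows assume constant error and small $\eps\ge2^{-n}$. Security parameters are suppressed in the other rows. The earlier protocols also handle malicious users, which ours does not.}
\label{tab}
\end{table}

LLR distance was used as a measure of leakage by Haitner, Mazor, Shaltiel, and Silbak \cite{HMSS19}. Cheu and Yan \cite{CY21} build a relaxed aggregator from a relaxed shuffler. Bitansky, Erabelli, Garg, and Ishai \cite{BEGI25} build every function from an ideal shuffler, with statistical security. Both works start from an intermediary, while we start from pairwise channels.

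With a fixed communication pattern, Chor and Kushilevitz \cite{CK93} show that secure addition against $t$ users takes $\Omega(nt)$ messages. Beimel, Nissim, and Omri \cite{BNO08} extend this to accurate differentially private sums in few rounds. Random sparse patterns appear in the computationally secure protocols of Chandran et al.~\cite{CCG15} and Bell et al.~\cite{BBGLR20}. Giving up on some honest users is the almost-everywhere security of Garay and Ostrovsky \cite{GO08}.

Circuits that resist probing were introduced by Ishai, Sahai, and Wagner \cite{ISW03}, whose perfectly secure compiler has size $O(\tau^2s)$. The variant with unencoded inputs is called leakage tolerance \cite{AIS18}. Packed secret sharing \cite{FY92} combined with routing networks \cite{DIK10} gives polylogarithmic overhead, plus an additive polynomial in the threshold and the depth. For us $s$ and $\tau$ may both be about $n$, so that additive term must be quasilinear in $\tau$.

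We borrow several techniques. Spielman \cite{Spi96} computes on bivariate Reed--Solomon encodings to tolerate faults. Ben-Sasson and Sudan \cite{BS08} combine a square-root recursion with the theorem of Polishchuk and Spielman \cite{PS94} to build short proofs, and our recursion has the same shape. Committees go back to Bracha \cite{Bra87}, and Vandermonde extraction of coins is used in \cite{DN07}. Covering a rare event by occasionally producing noise is a familiar step in pure privacy, including in \cite{CY21}. Our lower bound uses the link between approximate degree and bounded indistinguishability \cite{BIVW16}.

\section{Preliminaries}
For discrete distributions $P,Q$, we write $\SD(P,Q)$ for statistical distance and $\llr(P,Q)=\sup_v|\ln (P(v)/Q(v))|$, where $v$ ranges over the union of the supports. Both satisfy the triangle and data processing inequalities, and $\SD\le\llr$. A randomized function $f$ is \emph{$\eps$-differentially private} if $\llr(f(\vec x),f(\vec x\,'))\le\eps$ whenever $\vec x,\vec x\,'$ differ on one user.

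Circuits have fan-in two and depth at least one. Their size counts input, random, and output gates. The notation $\tO$ hides factors polylogarithmic in $n$ and in the quantities inside it. Constants may depend on $\gamma$. The entrywise product is written $\odot$.

\subsection{The Model}
There are $n\ge2$ users and one analyzer, who has no input and produces the output. They have private coins and interact for a fixed number of synchronous rounds over pairwise channels. Everyone follows the protocol. For a coalition $C\subseteq[n]$, $\view_C(\vec x)$ consists of the inputs, coins, and messages of the analyzer and of the users in $C$. It does not show whether two users outside $C$ communicated. The \emph{cost} of a protocol is the maximum, over users and inputs, of the expected number of bits that the user sends and receives.

The next definition extends that of \cite{CY21} to protocols.

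\begin{defn}
A protocol is an \emph{$(\eps,q)$-relaxation of $f$ against $t$ users} if its output is within statistical distance $q$ of $f(\vec x)$ for all $\vec x$, and for each $C$ with $|C|\le t$ there is a randomized map $\SIM$ such that, for all $\vec x$,
\[
\llr\big(\view_C(\vec x),\ \SIM(\vec x_C,f(\vec x))\big)\le\eps .
\]
\end{defn}

\subsection{Tolerant Circuits}
A circuit over a finite field $\F$ has input, constant, uniformly random, addition, and multiplication gates. A \emph{wire} is the output of a gate. The circuit computes a deterministic map $\Phi$ if it outputs $\Phi(x)$ for every setting of the random gates. Its \emph{ports} are its input and output positions.

\begin{defn}
Such a circuit is \emph{$(\kappa,\tau)$-tolerant} if for every set $W$ of at most $\tau$ wires (the \emph{probes}) there is a set of at most $\kappa|W|$ ports whose values determine the joint distribution of the values on $W$.
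\end{defn}

We will need the bivariate testing theorem.

\begin{fact}[\cite{PS94}]\label{fact:ps}
Index the rows and columns of two $\ell\times\ell$ arrays $R,R'$ by $\ell$ distinct elements of $\F$. Suppose each row of $R$ and each column of $R'$ is a polynomial of degree at most $d$. If $R,R'$ differ on less than a $\delta^2$ fraction of entries and $\ell>2\delta\ell+2d$, then some polynomial of degree at most $d$ in each variable agrees with $R$ on all but a $2\delta^2$ fraction of entries.
\end{fact}

\section{Tolerant Circuits from Tensor Codes}\label{sec:tolerant}
In this section we prove the following.

\begin{thm}\label{thm:tolerant}
There is a constant $c_0$ such that the following holds for $\tau\ge2$ and $|\F|\ge c_0\tau$. A function with a deterministic Boolean circuit of size $s$ and depth $D$ is computed, on Boolean inputs, by a $(\polylog\tau,\tau)$-tolerant circuit over $\F$ with fan-out two, size $(s+\tau D)\polylog(s\tau)$, and depth $D\polylog(s\tau)$.
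\end{thm}

\subsection{Setup and Intuition}
Packed secret sharing hides $\tau$ values from $\tau$ probes using $O(\tau)$ shares. The trouble is re-encoding after a multiplication. A fast Fourier transform does it in quasilinear size, but its internal wires combine many shares, and the privacy of the code says nothing about them.

We therefore arrange $k^2$ values in a square and re-encode one row or column at a time. If each of these operations is a sealed box, the computation tolerates $\Omega(k^2)$ probes with constant loss. A box is itself a structured linear map on $O(k)$ values, so it can be implemented in the same way on a square of side $O(\sqrt k)$. There are $O(\log\log k)$ levels and each costs a constant factor.

\paragraph{Simple matrices.}
Call a matrix \emph{simple} if its entries have the form $a_it_{i-j}b_j$. Let $\omega$ generate $\F^*$. The matrices $(\omega^{ij})$ and $(\omega^{-ij})$ are simple, because $ij=\binom i2+\binom{j+1}2-\binom{i-j}2$. Now let $I,J\subseteq[|\F|-1]$ be disjoint intervals and let $\pi(z)=\prod_{j\in J}(z-\omega^j)$. The matrix that interpolates from the points $(\omega^j)_{j\in J}$ to the points $(\omega^i)_{i\in I}$ has entries
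\begin{equation}\label{eq:lagrange}
\frac{\pi(\omega^i)}{(\omega^i-\omega^j)\,\pi'(\omega^j)}=\pi(\omega^i)\cdot\frac1{\omega^{i-j}-1}\cdot\frac{\omega^{-j}}{\pi'(\omega^j)},
\end{equation}
so it is simple too. A \emph{$k$-box} is a map $(y,r)\mapsto T_3T_2T_1y+T_4r$, where each $T_i$ is simple and has at most $4k$ rows and columns.

\paragraph{The code.}
Let $\ell=4k$ and $|\F|>6k$. For $x,r\in\F^k$, take the polynomial of degree less than $2k$ whose values at $\omega^1,\dots,\omega^{2k}$ are $(x,r)$. Its values at the \emph{share points} $\omega^{2k+1},\dots,\omega^{6k}$ form a \emph{codeword} $Ex+E'r$. Let $\Delta$ be the $k\times\ell$ matrix that interpolates from the share points to $\omega^1,\dots,\omega^k$. The matrices $E,E',\Delta$ are simple and have the following properties.
\begin{enumerate}
\item[(P1)] For fixed $x$ and uniform $r$, any $k$ entries of $(r,Ex+E'r)$ are jointly uniform.
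\item[(P2)] $\Delta(Ex+E'r)=x$. For codewords $y,y'$ we have $\Delta(y\odot y')=\Delta y\odot\Delta y'$, since the product has degree less than $\ell$.
\item[(P3)] By \eqref{eq:lagrange} and partial fractions, the row space $\cL$ of $\Delta$ is the Reed--Solomon code of degree less than $k$, with each coordinate scaled by a nonzero constant. So $\Delta$ has rank $k$, and nonzero words of $\cL$ have weight more than $3k$.
\item[(P4)] The first $3k$ entries of a word of $\ker\Delta$ are free, and the other $k$ are obtained from them by a simple matrix. Indeed, these words are the evaluations of $p(z)\prod_{i\le k}(z-\omega^i)$ with $\deg p<3k$.
\end{enumerate}

\paragraph{Array programs.}
An \emph{array program of order $k$} is a straight-line program on $k\times k$ arrays with three kinds of instruction. It may \emph{load} an array of inputs and constants. It may \emph{compute} $M(X\circ X')M'^{\top}$ from earlier arrays $X,X'$, where $\circ\in\{+,\odot\}$ and $M,M'$ are fixed simple $k\times k$ matrices. It may \emph{output} an earlier array.

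\subsection{Rigorous Analysis}
We begin with one level of the recursion.

\begin{lem}\label{lem:level}
An array program of order $k$ with $T$ instructions and depth $D$ is computed by a circuit of $O(Tk)$ $k$-boxes and $O(Tk^2)$ gates, arranged in $O(D)$ layers. If probes inside boxes are forbidden, this circuit is $(6,k^2/8)$-tolerant.
\end{lem}

\begin{proof}
\underline{Construction}: An $\ell\times\ell$ array $A$ \emph{encodes} $X$ if the columns of $A$ and the rows of $\Delta A$ are codewords and $\Delta A\Delta^\top=X$. We keep an encoding of each array in the program. Every $r$ below is fresh and uniform.

To load $X$, apply $x\mapsto Ex+E'r$ to each row, and then to each column of the result.

To compute $M(X\circ X')M'^\top$ from encodings $A,A'$, form $A\circ A'$ with $\ell^2$ gates. Apply $y\mapsto EM'\Delta y+E'r$ to each row, obtaining $B$. Then apply $y\mapsto EM\Delta y+E'r$ to each column of $B$, obtaining $A''$. The rows of $\Delta A''=M\Delta B$ are linear combinations of codewords, hence codewords. Using (P2) on columns and then on rows,
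\[
\Delta A''\Delta^\top=M\Delta(A\circ A')\Delta^\top M'^\top=M(X\circ X')M'^\top .
\]
We call the boxes used in these two kinds of instruction \emph{encoders}.

To output the array $Y$ encoded by $A$, use (P4) to generate an $\ell\times\ell$ array $K$ whose rows are independent and uniform in $\ker\Delta$. The only wires this creates outside boxes are the entries of $K$. Form $A+K$, compute $Z=\Delta(A+K)$ with one box per column, and compute $Y=Z\Delta^\top$ with one box per row.

\medskip\noindent\underline{Probes before the output stage}: Fix $w\le k^2/8$ probes. An encoder \emph{owns} its random inputs and its outputs. It \emph{reads} its other inputs or, if these come from the gates for $A\circ A'$, the operands of those gates. A row meets a column once, so an encoder reads at most one wire owned by any other encoder.

\emph{Mark} each probed wire that has an owner. For a probe on $A\circ A'$, mark both operands. For a probe on entry $(u,v)$ of $K$ or of $A+K$, mark $A_{uv}$. There are at most $2w$ marks. An encoder is \emph{heavy} if it owns more than $k/2$ marked wires, and \emph{light} otherwise. There are at most $4w/k\le k/2$ heavy encoders.

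Call a wire \emph{exposed} if it is marked, or is a probed input, or is owned or read by a heavy encoder. A light encoder owns at most $k/2+k/2=k$ exposed wires. Go through the encoders in topological order, conditioning on all earlier randomness. By (P1), the exposed wires owned by a light encoder are uniform. The distribution of the wires owned by a heavy encoder is determined by the wires it reads, which are exposed. So the joint distribution of all exposed wires is determined by the exposed inputs. Apart from probed inputs, there are at most $k\cdot4w/k=4w$ of those.

\medskip\noindent\underline{Probes in the output stage}: Condition on the randomness of all encoders. Different output instructions are now independent, so consider one. Let $P$ be the set of positions probed in $K$ or $A+K$, and $Q$ the set probed in $Z$. Since $A|_P$ is exposed, it suffices to find the distribution of $(K|_P,Z|_Q)$.

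This vector is an affine function of $K$ whose linear part does not depend on $A$. It is therefore uniform on a coset of a fixed subspace, and the coset is determined by the values of the linear forms that do not depend on $K$. A linear form is given by arrays $\Pi$ and $\Theta$ supported on $P$ and $Q$, and its value is
\[
\langle\Pi,K\rangle+\langle\Theta,Z\rangle=\langle\Pi+\Delta^\top\Theta,\,K\rangle+\langle\Theta,\Delta A\rangle .
\]
This is independent of $K$ exactly when every row of $R:=\Pi+\Delta^\top\Theta$ lies in $\cL$. Assume that it is.

The columns of $\Delta^\top\Theta$ lie in $\cL$, and this array differs from $R$ in at most $w<\ell^2/64$ entries. Undo the scaling in (P3) and apply Fact \ref{fact:ps} with $\delta=1/8$ and $d=k-1$. We obtain a $k\times k$ array $\Gamma$ such that $G=\Delta^\top\Gamma\Delta$ differs from $R$ in at most $k^2/2$ entries. The rows of $R-G$ lie in $\cL$, so at most $k/6$ of them are nonzero. Put $\Theta_0=\Theta-\Gamma\Delta$. Then
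\begin{equation}\label{eq:split}
\Delta^\top\Theta_0=(R-G)-\Pi\qquad\text{and}\qquad\langle\Theta,\Delta A\rangle=\langle\Gamma,Y\rangle+\langle\Theta_0,\Delta A\rangle .
\end{equation}

Suppose column $v$ of $\Theta_0$ is nonzero. Then column $v$ of $\Delta^\top\Theta_0$ has weight more than $3k$, so $P$ has more than $2k$ positions in column $v$. The encoder that produced column $v$ of $A$ is then heavy. Hence $\langle\Theta_0,\Delta A\rangle$ involves only exposed wires. Moreover, $\Theta_0$ has at most $w/2k\le k/16$ nonzero columns.

Suppose row $i$ of $\Gamma$ is nonzero. Then row $i$ of $\Gamma\Delta$ has weight more than $3k$, so row $i$ of $\Theta=\Gamma\Delta+\Theta_0$ has weight more than $2k$. Hence $\langle\Gamma,Y\rangle$ involves only those rows of $Y$ in which $Q$ has more than $2k$ positions. Over all output instructions, such rows contain at most $w/2$ ports.

By \eqref{eq:split}, these ports and the exposed wires determine the conditional distribution of the probes in the output stage. Counting directly probed ports, we have used at most $w+4w+w/2\le6w$ ports.
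\end{proof}

\paragraph{Substitution.}
Suppose each box in this circuit is replaced by a $(\kappa,\infty)$-tolerant circuit with fresh randomness, where $\kappa\ge1$. Given all wires outside the boxes, the interiors of different boxes are independent. The distribution of $j$ probes inside a box is determined by a fixed set of at most $\kappa j$ of its ports, which are wires of the outer circuit. So the resulting circuit is $(6\kappa,k^2/8\kappa)$-tolerant.

To close the recursion, we express a box as an array program. Store a vector of length $h^2$ in the corner of a $2h\times2h$ array, with entry $i_1+hi_2$ at position $(i_1,i_2)$ for $0\le i_1,i_2<h$, and zeros elsewhere.

\begin{clm}\label{clm:toeplitz}
Multiplication by a simple matrix with at most $h^2$ rows and columns takes $O(1)$ instructions of order $2h$.
\end{clm}
\begin{proof}
Scaling and truncation are entrywise products with constants, so consider an $h^2\times h^2$ matrix $(t_{i-j})$. The Vandermonde matrix $(\omega^{\alpha u})$ with $|\alpha|<h$ and $0\le u<2h$ has full row rank. Hence some array $\Lambda$ satisfies $t_{\alpha+h\beta}=\sum_{u,v}\Lambda_{uv}\omega^{\alpha u+\beta v}$ for all $|\alpha|,|\beta|<h$. Let $V_{iu}=\omega^{iu}$ and $V'_{ui}=\omega^{-iu}$ for $i<h$, with zeros for $i\ge h$. Both matrices are simple, and the desired product is $V\big(\Lambda\odot(V'XV'^\top)\big)V^\top$.
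\end{proof}

\begin{lem}\label{lem:box}
For $k\ge2$ and $|\F|>6k$, every $k$-box has a $(\kappa(k),\infty)$-tolerant circuit of size $k\polylog k$ and depth $\polylog k$, where $\kappa(k)=\polylog k$.
\end{lem}
\begin{proof}
A $k$-box has at most $12k$ ports, so for $k\le6^6$ any constant-size circuit will do. Otherwise let $k'=2\lceil2\sqrt k\rceil$, so that $4\sqrt k\le k'\le6\sqrt k\le k^{2/3}$. By Claim \ref{clm:toeplitz}, the box is an array program of order $k'$ with $O(1)$ instructions. Apply Lemma \ref{lem:level}, ignoring the padding ports, which are constant. If there are $w>k'^2/8\geq 2k$ probes, then $6w$ exceeds the number of ports. So the circuit with sealed $k'$-boxes is $(6,\infty)$-tolerant.

Substituting recursively gives $\kappa(k)\le6\kappa(k')$. The depth grows by a constant factor per level. The size satisfies $S(k)=O(k'S(k')+k'^2)$, so $S(k)/k=O(1+S(k')/k')$. There are $O(\log\log k)$ levels.
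\end{proof}

The last ingredient is a routing argument in the style of \cite{DIK10}, which we prove in Appendix \ref{app:route}.

\begin{clm}\label{clm:route}
For even $k$, a Boolean circuit of size $s$ and depth $D$ is computed by an array program of order $k$ with $(s/k^2+D)\polylog(sk)$ instructions and depth $O(D\log(sk))$. Its output arrays contain only the circuit's outputs and zeros.
\end{clm}

\begin{proof}[Proof of Theorem \ref{thm:tolerant}]
Choose an even $k=\sqrt\tau\polylog\tau$ with $k^2\ge8\kappa(k)\tau$. Apply Claim \ref{clm:route} and Lemma \ref{lem:level}, and substitute the circuits of Lemma \ref{lem:box}. Each instruction becomes $k^2\polylog k$ gates, and the result is $(6\kappa(k),\tau)$-tolerant. Finally, reduce fan-out using balanced trees of gates that add zero. A probe on a copy is equivalent to a probe on the original.
\end{proof}

\section{Almost-Everywhere Security from Tolerant Circuits}\label{sec:ae}
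We now give each gate to a small committee. A coalition may capture some committees, but each capture amounts to at most three probes.

\begin{thm}\label{thm:ae}
Fix $\gamma\in(0,1/2)$. Let $g$ be a deterministic Boolean circuit of size $s$ and depth $D$ that takes equally many bits from each user. There is a protocol of cost $\tO(s/n+D)$ and with $D\polylog(s)$ rounds that always outputs $g(\vec z)$ on input $\vec z$. For each $C$ with $|C|\le(1/2-\gamma)n$ there are a set $C^+\supseteq C$ with $|C^+|\le3n/4$ and a map $\SIM_0$ such that, for all $\vec z$, $\view_C(\vec z)$ is distributed exactly as $\SIM_0(\vec z_{C^+},g(\vec z))$.
\end{thm}

\begin{proof}
Theorem \ref{thm:tolerant} with $\tau=n$ gives a $(\kappa,n)$-tolerant circuit with at most $S=\tO(s+nD)$ gates. Let $c=2d+1$ be the least odd integer with $2\gamma^2c\ge\ln S+24\kappa$. We work over a field of size $\Theta(n+c)$ that exceeds both $c_0n$ and $c$.

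\medskip\noindent\underline{Committees}: Give every gate $c$ seats, and fill each seat with an independent uniform user. A gate is \emph{bad} for $C$ if more than $d$ of its seats belong to $C$. By Hoeffding's inequality this has probability at most $e^{-2\gamma^2c}$. For $j=\lfloor n/12\kappa\rfloor+1$, the probability that at least $j$ gates are bad is at most $(Se^{-2\gamma^2c})^j\le e^{-2n}$. Take a union bound over the at most $2^n$ coalitions, and apply a Chernoff bound to each user's number of seats. It follows that there is a seating in which \emph{every} coalition has at most $n/12\kappa$ bad gates and every user has $O(Sc/n+\log n)$ seats. We fix it as part of the protocol.

\medskip\noindent\underline{Protocol}: As in \cite{BGW88}, each committee will hold a degree-$d$ Shamir sharing of its gate's value. To \emph{transfer} from one committee to another, each sending seat deals a fresh degree-$d$ sharing of the element it holds. Each receiving seat combines what it gets using the Lagrange coefficients that evaluate a polynomial of degree less than $c$ at zero.

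An input is shared by its owner, and a constant is held by every seat. At an arithmetic gate, both operands are transferred in, each seat adds or multiplies its two shares, and the committee transfers the result to itself. At a random gate, each seat picks a uniform element and the committee transfers to itself. The shares of output gates are sent to the analyzer. Since fan-out is two, each seat handles $O(c)$ field elements. This gives the stated cost and round count.

\medskip\noindent\underline{Security}: Give the coalition extra seats, so that it holds exactly $d$ at each good gate and all $c$ at each bad gate. Let $W$ consist of the bad gates and their operands, so $|W|\le n/4\kappa$. Condition on the values of all wires. This does not affect the randomness used for dealing. We generate the view gate by gate from $\vec z_C$, $g(\vec z)$, and the values on $W$. The coalition's own actions are simply executed.

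At a good gate, each honest dealer shows the coalition $d$ shares of a fresh sharing, and these are uniform. At a good random gate, the coalition's $d$ picks are also uniform, since all Lagrange coefficients are nonzero. At a bad arithmetic gate, the value of an operand and the coalition's shares of it determine all of its shares, so we can execute every seat involved. At a bad input or random gate, we sample the sharing or the picks subject to the known value. The shares of an output gate are determined by its value and the coalition's shares.

By tolerance, the distribution of the values on $W$ is determined by a fixed set of at most $n/4$ ports. Let $C^+$ be $C$ together with the owners of the inputs among these ports.
\end{proof}

\section{Relaxed Intermediaries from Almost-Everywhere Security}\label{sec:main}

\subsection{Setup and Intuition}
Theorem \ref{thm:ae} gives no protection to the users in $C^+\setminus C$, and nobody knows in advance who they are. So everyone helps to mask everyone else. Each user sends random bits to a few random users, who add them to their inputs. The sender also enters those bits into the circuit, which removes them. At least $n/4$ senders lie outside $C^+$, and their masks should cover every honest input.

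This does not yet give a finite LLR distance. The circuit has room for only $L$ masks per sender. With positive probability, the coalition receives $L$ masks from every honest user. A correct output may then prove that no other masks were sent.

We repair this in two steps. The number of masks is Poisson, so the hidden masks are independent of the visible ones. A shortage of hidden masks then has probability exponentially small in the \emph{total} length of the inputs and the output. In addition, the circuit occasionally outputs a uniform string, using coins that nobody knows. This gives every outcome enough probability to absorb the shortage.

\subsection{Rigorous Analysis}

\begin{thm}\label{thm:main}
Fix $\gamma\in(0,1/2)$. Let $f:(\zo^b)^n\to\zo^a$ be a randomized function computed from uniform bits by a Boolean circuit of size $s$ and depth $D$. For $\eps,q\in(0,1)$, let $\sigma=\log_2(2/\eps q)$. There is an $(\eps,q)$-relaxation of $f$ against $(1/2-\gamma)n$ semi-honest users with cost
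\[
(s/n+D+b\sigma)\cdot\polylog(s\sigma)
\]
and $D\polylog(s\sigma)$ rounds.
\end{thm}

\begin{proof}
Number the input bits $1,\dots,m$, where $m=nb$. Set $\eta=\eps/4$, $j=\lceil\log_2(2/q)\rceil$, $\theta=2^{-j}$, and
\[
\lambda=\frac{64}n\Big(m\ln\frac{2m}\eta+a+\ln\frac1\theta\Big),\qquad L=\Big\lceil6\lambda+\log_2\frac{2n}q\Big\rceil .
\]
Let $r=j+a+s$ and $r'=\lceil4r/n\rceil$. Let $\F'$ be the smallest field of characteristic two with more than $6nr'$ elements, and let $\omega$ generate its multiplicative group.

\medskip\noindent\underline{Protocol}:
\begin{enumerate}
\item Each user draws a Poisson$(\lambda)$ number of \emph{tokens}, independent and uniform in $[m]\times\zo$. It sends each token $(p,\beta)$ to the owner of input bit $p$.
\item The owner of bit $p$ sets $y_p$ to the XOR of that bit and all $\beta$ received for $p$.
\item The users run Theorem \ref{thm:ae} on the circuit $g$ below. Each user enters its bits $y_p$, its first $L$ tokens padded with copies of $(1,0)$, a flag indicating that it drew more than $L$ tokens, and $r'$ uniform elements of $\F'$.
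\end{enumerate}
The circuit $g$ XORs the listed tokens into $y$, obtaining $\hat x$. It multiplies the field elements by the $r\times nr'$ Vandermonde matrix $(\omega^{uv})$ and keeps one bit of each result, obtaining $r$ \emph{coins}. If the first $j$ coins are zero, it outputs the next $a$ coins. Otherwise, if some flag is raised, it outputs $0^a$. Otherwise it outputs $f(\hat x)$, evaluated with the remaining coins.

\medskip\noindent\underline{Cost}: To compute $\hat x$, sort the tokens and the bits $y_p$ by position, take segmented prefix XORs, and sort again to collect the totals. With sorting networks this takes size $\tO(m+nL)$ and polylogarithmic depth. The Vandermonde matrix is simple, so Lemma \ref{lem:box} with the random gates fixed to zero computes the coins in size $\tO(n+r)$ and polylogarithmic depth. As $L=\tO(b\sigma+a/n)$ and $a\le s$, the circuit $g$ has size $\tO(s+nb\sigma)$ and depth $D+\polylog(s\sigma)$. Each user sends and receives $\lambda$ tokens in expectation. Theorem \ref{thm:ae} now gives the stated bounds.

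\medskip\noindent\underline{Correctness}: Any $r$ columns of the Vandermonde matrix are independent. So the coins are uniform, even given the field elements of any $3n/4$ users. A user raises its flag with probability at most $(e\lambda/L)^L\le2^{-L}\le q/2n$. If no flag is raised then $\hat x=\vec x$. The error is thus at most $q/2+\theta\le q$.

\medskip\noindent\underline{Security}: Fix $C$, and take $C^+$ from Theorem \ref{thm:ae}. Let $H=[n]\setminus C^+$. Let $U$ be the set of positions owned by users outside $C$, and let $u=|U|$. Then $|H|\ge n/4$ and $u\ge m/2$. A token is \emph{hidden} if its sender is in $H$ and its position is in $U$. Let $\Omega$ consist of each user's sequence of non-hidden tokens, together with the field elements of $C^+$. Let $\nu=(\nu_i)_{i\in H}$ count the hidden tokens of each sender, and let $o$ be the output.

The coalition's view of the first two steps and the inputs of $C^+$ to $g$ are functions of $(\vec x_C,\Omega,y_U)$. By Theorem \ref{thm:ae}, the whole view is a fixed randomized function of $(\vec x_C,\Omega,y_U,o)$.

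The simulator samples $\Omega$ and $\nu$ from their true distribution, which does not depend on $\vec x$. Together they determine the flags. It samples $y_U$ uniformly. With probability $\theta$ it samples $o$ uniformly. Otherwise it sets $o=0^a$ if a flag is raised, and sets $o$ to its sample of $f(\vec x)$ if not. It then applies the randomized function above.

Fix $\Omega$, and let $P$ and $Q$ be the real and simulated distributions of $(y_U,o)$. By data processing, it suffices to show $\llr(P,Q)\le\eps$. By Poisson splitting, the $\nu_i$ are independent Poisson$(\lambda u/m)$ variables even given $\Omega$. Given $\nu$, the hidden tokens are independent and uniform in $U\times\zo$. The real output is a function of $\vec x$, the flags, and the coins. So given $\nu$, it is independent of $y_U$ and has the same distribution $O_\nu$ as in the simulation. Therefore
\begin{equation}\label{eq:PQ}
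P(v,o)=\mathbb E_\nu\big[\Pr[y_U=v\mid\nu]\cdot O_\nu(o)\big],\qquad Q(v,o)=\mathbb E_\nu\big[2^{-u}\,O_\nu(o)\big]\ge\theta\,2^{-m-a}.
\end{equation}

Let $N=\sum_i\nu_i$, and call $\nu$ \emph{ample} if $N\ge m\ln(2m/\eta)$. Fix an ample $\nu$, and let $T$ be the number of positions in $U$ that receive no hidden token. Given the positions of the hidden tokens, $y_U$ is fixed on those $T$ positions and uniform on the others. Hence
\[
\Pr[T=0]\ \le\ 2^u\Pr[y_U=v\mid\nu]\ \le\ \mathbb E[2^T].
\]
Since $ue^{-N/u}\le\eta/2$, the left side is at least $1-\eta/2$. The right side equals
\[
\sum_{I\subseteq U}(1-|I|/u)^N\le(1+e^{-N/u})^u\le e^{\eta/2}\le1+\eta .
\]

Next, $N$ is Poisson with mean $\mu\ge n\lambda/8\ge2m\ln(2m/\eta)$. By a Chernoff bound,
\[
\Pr[\nu\text{ is not ample}]\le e^{-\mu/8}\le(\eta/2m)^m\,e^{-a}\,\theta\le\eta\,\theta\,2^{-m-a}.
\]
By \eqref{eq:PQ}, the ample values of $\nu$ and the remaining values each contribute at most $\eta Q(v,o)$ to $|P(v,o)-Q(v,o)|$. So $P/Q$ lies in $[1-\eps/2,1+\eps/2]\subseteq[e^{-\eps},e^\eps]$ everywhere.
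\end{proof}

\subsection{Pure DP from Relaxed Intermediaries}

\begin{coro}\label{coro:shuffle}
Fix $\gamma\in(0,1/2)$. If each user's messages total $b$ bits, the shuffler and the modular aggregator have $(\eps,q)$-relaxations against $(1/2-\gamma)n$ semi-honest users with cost $b\sigma\polylog(nb\sigma)$, where $\sigma=\log_2(2/\eps q)$.
\end{coro}
\begin{proof}
Sorting and modular addition have circuits of size $\tO(nb)$ and polylogarithmic depth. A sorted list and a uniformly permuted list can each be generated from the other.
\end{proof}

An \emph{adaptive} adversary controls the analyzer and chooses users to corrupt as the execution proceeds. It learns the full history of each, and they continue to follow the protocol.

\begin{coro}\label{coro:dp}
In Theorem \ref{thm:main}, suppose $f$ is $\eps_0$-differentially private, and let $\vec x,\vec x\,'$ differ only on user $i$. For any static or adaptive semi-honest adversary that corrupts at most $(1/2-\gamma)n$ users, each final view in which $i$ is not corrupted has the same probability under $\vec x$ and $\vec x\,'$ up to a factor $e^{\eps_0+2\eps}$.
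\end{coro}
\begin{proof}
For a fixed coalition $C\not\ni i$, pass through $\SIM(\vec x_C,f(\vec x))$ and $\SIM(\vec x_C,f(\vec x\,'))$ and use the triangle inequality. For an adaptive adversary, fix its coins and a final view consistent with its strategy. That view names a coalition $C$. Corruption does not alter the execution, so the view occurs exactly when $\view_C$ takes the value recorded in it. The static bound applies to this event.
\end{proof}

\subsection{An Impossibility Result for Cheaper Protocols}
Neither the factor $\log(1/\eps)$ nor the hidden traffic can be removed. The idea is that a user with few partners has a sparse transcript, and every test on sparse transcripts is a combination of tests available to coalitions. The proof is in Appendix \ref{app:lower}.

\begin{thm}\label{thm:lower}
There is a constant $\eps^*>0$ such that the following holds for large $n$ and $0\le\eps\le\eps^*$. Every $(\eps,1/3)$-relaxation against $n/4$ users of the shuffler or the aggregator on one-bit inputs has cost $\Omega(\min\{n,\log(1/\eps)\})$. If views also reveal which pairs of users communicated, the cost is $\Omega(n)$.
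\end{thm}

\section{Conclusion and Open Questions}
Among semi-honest users with hidden traffic, LLR security preserves pure differential privacy and costs only polylogarithmic communication for shallow quasilinear computations, including shuffling.

The main open question is whether this remains true when corrupt users deviate from the protocol. Our approach would need circuits that tolerate faults as well as probes. We also do not know whether the error $q$ can be made zero, or whether the additive term $D$ is necessary. Finally, the exponents of our logarithms are large and the seating is not explicit, so a practical relaxed shuffler will require further ideas.

\appendix
\section{Deferred Proof for Section \ref{sec:tolerant}}\label{app:route}
\begin{proof}[Proof of Claim \ref{clm:route}]
Store long vectors in blocks of $N=k^2/4$ entries, one block per array. A \emph{gather} produces a vector whose entries are prescribed entries of a given vector, possibly repeated, followed by zeros.

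A gather on length $M\geq 2$ takes $O((M/N+1)\log M)$ instructions and depth $O(\log M)$. To see this, pad $M$ to a power of two. In a \emph{stage}, each entry is kept or is replaced by the entry at offset $+\delta$ or $-\delta$, where $\delta$ is common to the stage and the choices are fixed. A stage is a sum of three shifts, each multiplied entrywise by a constant vector. Each block of a shifted vector is a sum of Toeplitz images of two blocks. By Claim \ref{clm:toeplitz}, a stage takes $O(M/N+1)$ instructions and constant depth. A Bene\v s network realizes any permutation in $O(\log M)$ stages. For a gather, permute each needed entry to the start of a run as long as its multiplicity, and fill the runs by doubling in $\log_2M$ stages. Then permute the copies into place and zero the surplus.

Assume the circuit consists of NAND gates, which compute $1-xy$, and group them into levels by depth. For an interval $J$ of levels containing $s_J$ gates, let $\mathrm{in}(J)$ list the at most $2s_J$ earlier values that those gates read. Let $\mathrm{val}(J)$ list the gates' own values. We compute $\mathrm{val}(J)$ from $\mathrm{in}(J)$ recursively. For a single level, gather the left and right operands and apply $1-xy$ entrywise. Otherwise split $J$ into halves $J_1,J_2$. Gather $\mathrm{in}(J_1)$ from $\mathrm{in}(J)$ and recurse. Gather $\mathrm{in}(J_2)$ from $\mathrm{in}(J)$ and $\mathrm{val}(J_1)$ and recurse. Then gather $\mathrm{val}(J)$.

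The recursion has $O(D)$ nodes, each with $O(1)$ gathers of length $O(s_J+N)$, and $\sum_Js_J=O(s\log 2D)$. One initial gather from the inputs and one final gather of the outputs complete the program.
\end{proof}

\section{Deferred Proof for Section \ref{sec:main}}\label{app:lower}
An exact quantum algorithm lists all ones of a $B$-bit string of weight at most $K$ with $O(\sqrt{BK})$ queries \cite{dW08}. Its output probabilities are polynomials of at most twice that degree \cite{BBC01}. This gives the following.

\begin{fact}\label{fact:poly}
There is a constant $c_1$ such that, for $1\le K\le B$, there are multilinear polynomials $p_T$ of degree at most $c_1\sqrt{BK}$, one for each $T\subseteq[B]$ with $|T|\le K$, with these properties. On $\zo^B$ they are nonnegative and sum to at most $1$, and $p_T$ equals $1$ at the indicator vector of $T$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
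Let $d$ be the cost. It bounds the expected number of \emph{partners} of user $1$, meaning the users with whom it exchanges a message. Let $e_i$ be the input in which only user $i$ holds a one. The outputs $f(e_i)$ are identically distributed. So a coalition of at most $n/4$ users that avoids $i$ and $j$ has views under $e_i$ and $e_j$ within LLR distance $2\eps$.

Put $\zeta=1/200$, and assume $d\le\zeta(n-1)$, since otherwise we are done. Some user, say user $2$, is a partner of user $1$ under $e_1$ with probability at most $d/(n-1)\le\zeta$. Compare $e_1$ with $e_3$ using coalition $\{2\}$, and $e_3$ with $e_2$ using coalition $\{1\}$. This shows that under $e_2$ the same probability is at most $\zeta+4\eps$.

\medskip\noindent\underline{The transcripts are far apart}: Let $\xi$ record all messages of user $1$, with their rounds and endpoints. Let $P_{xy}$ be its distribution when users $1$ and $2$ hold $x$ and $y$ and all others hold $0$. This is a two-party transcript, so $P_{xy}(\xi)=\alpha_x(\xi)\beta_y(\xi)$, and given $\xi$ and $y$ the distribution of the output does not depend on $x$. Correctness therefore gives $\SD(P_{10},P_{00})\ge1/3$.

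Let $h^2(P,Q)=1-\sum\sqrt{PQ}$, so that $h^2\le\SD\le\sqrt2\,h$. As in \cite{BJKS04}, the inequality $\sqrt{\beta_0\beta_1}\le(\beta_0+\beta_1)/2$ gives $2h^2(P_{10},P_{01})\ge h^2(P_{10},P_{00})+h^2(P_{11},P_{01})$. Hence
\begin{equation}\label{eq:far}
\SD(P_{10},P_{01})\ge1/36 .
\end{equation}

\noindent\underline{Hidden traffic}: Let $K=\lfloor d/\zeta\rfloor+1$ and $B=c_2K$, where the integer constant $c_2$ is large enough that $c_1\sqrt{BK}+K\le B/8$. If $B>n-2$ then $d=\Omega(n)$. Otherwise, split users $3,\dots,n$ into $B$ groups of size at most $2n/B$. Let $w(\xi)\in\zo^B$ indicate the groups that contain a partner. Call $\xi$ \emph{sparse} if $w(\xi)$ has weight at most $K$ and user $2$ is not a partner. By Markov's inequality, $\xi$ fails to be sparse with probability at most $2\zeta$ under $P_{10}$ and at most $2\zeta+4\eps$ under $P_{01}$.

Let $\xi^T$ keep only the messages exchanged with the analyzer and with the groups in $T$. For any event $\mathcal E$, define
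\[
p(\xi)=\sum_Tp_T(w(\xi))\cdot\mathbf 1[\xi^T\in\mathcal E].
\]
By Fact \ref{fact:poly}, $p$ takes values in $[0,1]$ and equals the indicator of $\mathcal E$ on sparse transcripts. In a multilinear polynomial bounded by $1$ on the cube, a monomial of degree $i$ has coefficient at most $2^i$ in absolute value. So $p$ is a linear combination of $\zo$-valued functions, with total absolute coefficient at most $2^B3^B$. Each of them depends only on messages exchanged with the analyzer and with at most $B/8$ groups. It is thus a function of the view of at most $n/4$ users other than $1$ and $2$, and its expectations under $P_{10}$ and $P_{01}$ differ by at most $2\eps$. Therefore
\[
\SD(P_{10},P_{01})\le4\zeta+4\eps+2\eps\cdot6^B .
\]
Together with \eqref{eq:far}, this gives $\eps\cdot6^B=\Omega(1)$. That is impossible for $\eps=0$, and for small positive $\eps$ it forces $d=\Omega(\log(1/\eps))$.

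\medskip\noindent\underline{Visible traffic}: Suppose $\xi$ has at most $n/4$ partners and user $2$ is not among them. The coalition of those partners can now tell whether $\xi$ occurred, so $P_{01}(\xi)\ge e^{-2\eps}P_{10}(\xi)$. Hence $\SD(P_{10},P_{01})\le2\eps+4d/n+d/(n-1)$. For $\eps\le1/100$, \eqref{eq:far} gives $d=\Omega(n)$.
\end{proof}

\end{document}
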